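\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,dsfont,amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathds{1}}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}

\title{\textbf{On Chatterjee's rank correlation and the exact condition for Donsker's theorem in stochastically increasing Markov chains}}
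\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastically increasing (SI) copulas, Chatterjee's rank correlation $\xi$ and Spearman's footrule $\psi$ fill the region $\xi\le\psi\le\sqrt\xi$.
We study both measures along the Markov powers $C^{*k}$ of a copula, that is, as autocorrelations of a stationary Markov chain with continuous marginal distribution.
If $C$ is SI, we show that the square root disappears after summation over $k$, and that the mean squared Kolmogorov--Smirnov error of $n$ observations equals $n^{-1}\sum_{k<n}\xi(C^{*k})$ up to universal constant factors.
Such a chain satisfies Donsker's theorem for the empirical process if and only if $\sum_k\xi(C^{*k})<\infty$.
No mixing, irreducibility or smoothness is assumed.
For general stationary ergodic sequences with continuous marginal, we prove Donsker's theorem under $\sum_k k^{-1/2}\xi_k^{1/3}<\infty$, where $\xi_k$ is Chatterjee's correlation between the past and the observation $k$ steps ahead.
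This rate condition cannot be weakened, even for Markov chains.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Write $\CC$ for the set of bivariate \emph{copulas}, and let $\Pi(u,v):=uv$ and $M(u,v):=\min\{u,v\}$.
For $C\in\CC$, we fix a version $h_C$ of $\partial_1C$ such that each $h_C(u,\cdot)$ is the distribution function of a law on $(0,1)$.
\emph{Chatterjee's rank correlation} \cite{chatterjee2021,dette2013} and \emph{Spearman's footrule} are
\begin{align}\label{eq:def}
\xi(C):=6\int_0^1\!\!\int_0^1\bigl(h_C(u,v)-v\bigr)^2\de u\de v,
\qquad
\psi(C):=6\int_0^1\bigl(C(v,v)-v^2\bigr)\de v .
\end{align}
The copula is \emph{stochastically increasing} (SI) if $h_C$ can be chosen non-increasing in $u$, and in that case we always choose it so.
The \emph{Markov product} $(A*B)(u,v):=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\de t$ corresponds to composing the operators $P_C\varphi(u):=\int\varphi(t)\,h_C(u,\mathrm{d}t)$.
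If consecutive states of a stationary Markov chain have copula $C$, then states at distance $k$ have the Markov power $C^{*k}$ as their copula, with $C^{*0}:=M$, see \cite{darsow1992}.
Powers of SI copulas are SI by \cite[Cor.~4.1]{siburg2021}.

Starting from the identity $\xi(C)=\psi(C^\top*C)$ and from \cite[Thm.~4.2]{siburg2021}, Rockel \cite{rockel2025} showed that
\begin{align}\label{eq:region}
\xi(C)\le\psi(C)\le\sqrt{\xi(C)}
\end{align}
describes the exact $(\xi,\psi)$-region of SI copulas.
Sharp comparisons with Spearman's rho, Kendall's tau and Blomqvist's beta are given in \cite{ansari2025,rockel2026,orenday2026}.
These results explain a value of $\xi$ between $0$ and $1$ by relating it to another coefficient.
Our aim is to give such values a direct statistical meaning, by determining how much they cost when a distribution function is estimated from dependent data.

Let $(U_i)_{i\in\Z}$ be a stationary sequence with standard uniform marginal.
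Every continuous marginal reduces to this case by the probability integral transform.
Put $\FF_i:=\sigma(U_j:j\le i)$ and
\[
F_n(v):=\frac1n\sum_{i=1}^n\1_{\{U_i\le v\}},\qquad G_n(v):=\sqrt n\,\bigl(F_n(v)-v\bigr).
\]
We say that \emph{Donsker's theorem holds} if $G_n$ converges in distribution in $D[0,1]$ to a centered Gaussian process with continuous paths.
For $k\ge0$, let $\psi_k$ be the footrule of $(U_0,U_k)$ and let
\begin{align}\label{eq:xik}
\xi_k:=6\,\E\int_0^1\bigl(\PP(U_k\le v\mid\FF_0)-v\bigr)^2\de v .
\end{align}
This is the coefficient of \cite{azadkia2021} with the whole past as predictor.
It is non-increasing in $k$ by Jensen's inequality, and it equals $\xi(C^{*k})$ for a Markov chain with copula $C$.
The region \eqref{eq:region} enters through the identity
\begin{align}\label{eq:cvm}
\E\int_0^1G_n(v)^2\de v=\frac1{6n}\sum_{i,j=1}^n\psi_{|i-j|}.
\end{align}
For a Markov chain with SI copula, \eqref{eq:cvm} is thus bounded if $\sum_k\sqrt{\xi_k}<\infty$ and unbounded if $\sum_k\xi_k=\infty$.
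This gap cannot be closed one lag at a time, because the Fr\'echet copulas $(1-\alpha)\Pi+\alpha M$ have $\psi_k=\sqrt{\xi_k}$ for all $k$.
We show that $\sum_k\xi_k$ is nevertheless the deciding quantity, and that it also governs the supremum norm.
For every Markov chain with SI copula and every $n$,
\[
\E\sup_v|F_n(v)-v|^2\;\asymp\;\frac1n\sum_{k=0}^{n-1}\xi_k
\]
with universal constants, so that $n/\sum_{k<n}\xi_k$ is the effective sample size.
For these chains, Donsker's theorem holds if and only if $\sum_k\xi_k<\infty$.

Donsker's theorem is known under various sufficient conditions.
These include summable $\beta$-mixing coefficients \cite{doukhan1995} and strong mixing coefficients of order $k^{-a}$ with $a>1$ \cite[Thm.~7.2]{rio2000}.
Dedecker \cite{dedecker2010} requires the same rate for a coefficient built from conditional distribution functions of \emph{pairs} of future observations, see also \cite{dedecker2013}.
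Copula-based Markov models are usually treated by assuming or verifying mixing \cite{beare2010,chen2006}, but a chain with SI copula need not be strongly mixing.
It is always associated, and for associated sequences Louhichi \cite{louhichi2000} assumes $\Cov(U_0,U_k)=O(k^{-a})$ with $a>4$, a rate that \cite{demichev2015} relaxes under additional assumptions on the bivariate laws.
The result closest to ours is due to Oliveira and Suquet \cite{oliveira1995}, whose condition for associated sequences amounts to $\sum_k\psi_k<\infty$ and gives convergence in $L^2(0,1)$.
Necessary and sufficient conditions are available for chains on a countable state space \cite{levental1990} and for one-dimensional diffusions \cite{vaart2005}.
Those processes return to single states, which the chains considered here in general do not.

Since $\xi$ is an $L^2$ quantity, we need a way of passing to uniform bounds.
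Let $\GG$ be the set of functions $g(v)=H(v)-v$, where $H$ is the distribution function of a law on $(0,1)$, extended from $[0,1]$ to $\R$ with period one.

\begin{lemma}[Cubic inequalities]\label{lem:cubic}
For $g\in\GG$ and $\delta>0$,
\begin{enumerate}[(i)]
\item $(\sup g)^3+(\sup(-g))^3\le3\int_0^1g(v)^2\de v$,
\item $\int_0^1|g(v+\delta)-g(v)|^3\de v\le24\,\delta\int_0^1g(v)^2\de v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N(v):=3\int_0^vg(t)^2\de t$. Then $g^3+N$ is non-decreasing.
For a smooth function with $g'\ge-1$ this holds because the derivative is $3g^2(g'+1)$, and the general case follows by one-sided mollification and right-continuity.
Hence $g(s)^3-g(t)^3\le N(1)$ whenever $s\le t\le s+1$, which gives (i) by periodicity.
Both $g^3+N$ and $N$ increase by $N(1)$ over each period, so $\int_0^1|g(v+\delta)^3-g(v)^3|\de v\le2\delta N(1)$.
Now (ii) follows from $|x-y|^3\le4|x^3-y^3|$.
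\end{proof}

Section~\ref{sec:si} proves the results for SI copulas, beginning with an inequality for Markov products that removes the square root from \eqref{eq:region} after summation.
Section~\ref{sec:general} drops both monotonicity and the Markov property, and determines which decay rates of $\xi_k$ guarantee Donsker's theorem for ergodic sequences.
The critical polynomial rate then moves from $k^{-1}$ to $k^{-3/2}$.
The appendix states the classical probabilistic tools that we use.
Throughout, $c$ denotes a universal constant that may change from line to line, $\|\cdot\|_\infty$ is the supremum norm in $v$, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\int\varphi$ stands for $\int_0^1\varphi(u)\de u$.

\section{Stochastically increasing Markov chains}
\label{sec:si}

The following theorem is our main result.

\begin{theorem}[Exact criterion for SI copulas]\label{thm:si}
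Let $(U_i)$ be a stationary Markov chain with uniform marginal and SI copula $C$, and let $\xi_k=\xi(C^{*k})$.
\begin{enumerate}[(i)]
\item There is a universal constant $c$ such that, for all $n\ge1$,
\[
\frac16\sum_{k=0}^{n-1}\xi_k\;\le\;\E\|G_n\|_\infty^2\;\le\;c\sum_{k=0}^{n-1}\xi_k .
\]
\item If $\sum_k\xi_k<\infty$, then Donsker's theorem holds, and the limit has covariance function
\[
M(u,v)-uv+\sum_{k\ge1}\bigl(C^{*k}(u,v)+C^{*k}(v,u)-2uv\bigr).
\]
\item If $\sum_k\xi_k=\infty$, then $|\int G_n|\to\infty$ in probability, and hence $\|G_n\|_\infty\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are proved in Section~\ref{sec:maximal} and part (iii) in Section~\ref{sec:divergence}.

\subsection{Summation along Markov powers}
\label{sec:powers}

For $A\in\CC$, define
\[
b_A^\pm(u):=\sup_{v\in[0,1]}\pm\bigl(h_A(u,v)-v\bigr),\qquad\beta^\pm(A):=\int b_A^\pm .
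\]
These are one-sided versions of a coefficient of Dedecker and Prieur \cite{dedecker2005}, and related order distances are used for monotone chains in \cite{kamihigashi2019}.
Writing a function as an integral of the indicators of its superlevel sets gives two elementary bounds.
If $\varphi$ is non-increasing with oscillation at most $s$, then
\begin{align}\label{eq:monotone}
-s\,b_A^-\le P_A\varphi-{\textstyle\int}\varphi\le s\,b_A^+ .
\end{align}
If $0\le\varphi\le s$ and all superlevel sets of $\varphi$ are intervals, then
\begin{align}\label{eq:unimodal}
\bigl|P_A\varphi-{\textstyle\int}\varphi\bigr|\le s\,(b_A^++b_A^-).
\end{align}

\begin{proposition}[An inequality for Markov products]\label{prop:product}
If $A\in\CC$ and $B$ is SI, then
\[
\beta^\pm(A*B)\le\beta^\pm(B)\qquad\text{and}\qquad\beta^\pm(A*B)^3\le2\,\xi(B)\,\beta^\pm(A)^2 .
\]
\end{proposition}

\begin{proof}
We treat the upper sign, the other being symmetric.
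Fix $v$ and let $f:=h_B(\cdot,v)-v$.
This function is non-increasing, has integral zero and satisfies $-b_B^-\le f\le b_B^+$.
Since $h_{A*B}(\cdot,v)-v=P_Af\le P_Ab_B^+$ and $P_A$ preserves integrals, the first inequality follows.

For $\eta>0$, write $f=\varphi+(f-\eta)_+-(-f-\eta)_+$, where $\varphi:=\max\{-\eta,\min\{f,\eta\}\}$ is non-increasing.
By \eqref{eq:monotone},
\[
P_Af=P_Af-{\textstyle\int}f\le2\eta\,b_A^++P_A\bigl[(b_B^+-\eta)_+\bigr]+\int(b_B^--\eta)_+ .
\]
The right-hand side does not depend on $v$.
We take the supremum over $v$ and integrate.
Using $(x-\eta)_+\le4x^3/(27\eta^2)$ for $x\ge0$ and then Lemma~\ref{lem:cubic}(i), we obtain
\[
\beta^+(A*B)\le2\eta\,\beta^+(A)+\frac4{27\eta^2}\int\bigl((b_B^+)^3+(b_B^-)^3\bigr)\le2\eta\,\beta^+(A)+\frac{2\,\xi(B)}{27\eta^2}.
\]
The infimum over $\eta>0$ of the last expression is $(2\xi(B)\beta^+(A)^2)^{1/3}$.
\end{proof}

\begin{corollary}[Summed form of the SI region]\label{cor:sums}
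Let $C$ be SI and $\beta_k^\pm:=\beta^\pm(C^{*k})$. For all $n\ge1$,
\[
\sum_{k=0}^{n-1}\beta_k^\pm\le16\sum_{k=0}^{n-1}\xi_k
\qquad\text{and}\qquad
\sum_{k=0}^{n-1}\xi_k\le\sum_{k=0}^{n-1}\psi_k\le96\sum_{k=0}^{n-1}\xi_k .
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:product}, $\beta_k^\pm$ is non-increasing in $k$ and $\beta_{2k}^\pm\le(2\xi_k)^{1/3}(\beta_k^\pm)^{2/3}$.
H\"older's inequality yields
\[
\sum_{k<n}\beta_k^\pm\le2\sum_{k<n}\beta_{2k}^\pm\le2\Bigl(2\sum_{k<n}\xi_k\Bigr)^{1/3}\Bigl(\sum_{k<n}\beta_k^\pm\Bigr)^{2/3},
\]
which is the first claim.
The second follows from \eqref{eq:region} and from $\psi_k\le6\beta_k^+$, which holds because $A(u,v)-uv=\int_0^u(h_A(t,v)-v)\de t\le\beta^+(A)$ for every copula $A$.
\end{proof}

\subsection{A maximal inequality}
\label{sec:maximal}

In Lemma~\ref{lem:moments} and Proposition~\ref{prop:chaining}, $C$ is SI and $\Xi:=\sum_{k\ge0}\xi_k$ is finite.
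We abbreviate $P:=P_C$.
Since $\xi_k\to0$, we have
\begin{align}\label{eq:ergodic}
P^k\varphi\to{\textstyle\int}\varphi\quad\text{in }L^1(0,1)
\end{align}
for indicators of intervals, and by density for all $\varphi\in L^1(0,1)$.
In particular, the chain is ergodic. Set
\[
\Gamma^\pm:=\sum_{k\ge0}b^\pm_{C^{*k}},\qquad\Gamma:=\Gamma^++\Gamma^-,\qquad L:=\int\Gamma .
\]
The term $k=0$ and Corollary~\ref{cor:sums} give $1\le L\le32\,\Xi$.
The function $\Gamma^+$ is non-increasing and $\Gamma^-$ is non-decreasing.
Both are therefore finite on $(0,1)$, and $\Gamma^-(3/4)\le4L$.
Thus the non-increasing function $D:=\Gamma^++4L$ satisfies
\[
\Gamma\le D\ \text{ on }(0,\tfrac34],\qquad\int D\le5L .
\]
We measure intervals by $\mu(I):=\int_ID(u)\de u$.
A change of measure of this kind goes back to \cite{rio2000,dedecker2010}.
Here the monotonicity of $D$ will allow us to work without any rate assumption.
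For $I=(a,b]$, put $|I|:=b-a$ and $G_n(I):=G_n(b)-G_n(a)$, and let $J:=(\frac12,\frac34]$.

\begin{lemma}[Moments of increments]\label{lem:moments}
For $I=(a,b]\subseteq(0,\frac34]$, we have $\E\,G_n(I)^2\le2\mu(I)$.
If moreover $0<a<b\le\frac12$, then
\begin{align}\label{eq:fourth}
\E\bigl(G_n(I)-4|I|\,G_n(J)\bigr)^4\le c\Bigl(\mu(I)+\frac{D(a)^2}n\Bigr)^2 .
\end{align}
\end{lemma}

\begin{proof}
For bounded $\varphi$, stationarity gives
\begin{align}\label{eq:variance}
\Var\Bigl(\sum_{i=1}^n\varphi(U_i)\Bigr)\le2n\int|\varphi|\sum_{k\ge0}\bigl|P^k\varphi-{\textstyle\int}\varphi\bigr| .
\end{align}
Taking $\varphi=\1_I$ and using \eqref{eq:unimodal} proves the first claim.

For the second, let $f:=\1_I-4|I|\1_J$, which has integral zero.
By \eqref{eq:unimodal}, the series $z:=\sum_{k\ge0}P^kf$ converges in $L^1(0,1)$, with $|z|\le3\Gamma$ and $z-Pz=f$ a.e.
On $I\cup J$, we have $|z|\le3D\le s$, where $s:=3D(a)$.
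We claim that $|z|\le s$ a.e.\ on all of $(0,1)$.
The function $y:=(z-s)_+$ vanishes on $I\cup J$.
Outside this set $z=Pz$, so Jensen's inequality shows that $y\le Py$ a.e.\ on $(0,1)$.
Both sides have the same integral, hence $y=Py$, and $y$ is constant by \eqref{eq:ergodic}.
As it vanishes on $I$, it is zero. The same argument applies to $-z$, which proves the claim.

We now use the martingale decomposition of \cite{gordin1978},
\begin{align}\label{eq:gordin}
\sum_{i=1}^nf(U_i)=\sum_{i=1}^nd_i+Pz(U_0)-Pz(U_n),\qquad d_i:=z(U_i)-Pz(U_{i-1}),
\end{align}
in which $|d_i|\le2s$.
Let $\varphi:=D|f|=D\1_I+4|I|D\1_J$. Then $|fz|\le3\varphi$, and $\int\varphi\le2\mu(I)$ since $D$ is non-increasing.
From $(Pz)^2=(z-f)^2\ge z^2-6\varphi$, the sum $V$ of the conditional variances of $d_1,\dots,d_n$ satisfies
\[
V=\sum_{i=0}^{n-1}\bigl(P(z^2)-(Pz)^2\bigr)(U_i)\le z(U_n)^2-z(U_0)^2-N+6\sum_{i=0}^{n-1}\varphi(U_i),
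\]
where $N:=\sum_{i=1}^n\bigl(z(U_i)^2-P(z^2)(U_{i-1})\bigr)$ is a sum of martingale differences.
In particular $\E V\le12n\mu(I)$.
Since $x\mapsto x^2$ is $2s$-Lipschitz on $[-s,s]$, we also have $\E N^2\le4s^2\,\E V$.
Applying \eqref{eq:unimodal} to the two summands of $\varphi$ gives $\sum_k|P^k\varphi-\int\varphi|\le s\Gamma$, which is at most $s^2$ on $I\cup J$.
So by \eqref{eq:variance}, the variance of $\sum_{i=0}^{n-1}\varphi(U_i)$ is at most $4ns^2\mu(I)$. Altogether,
\[
\|V\|_2\le c\bigl(s^2+s\sqrt{n\mu(I)}+n\mu(I)\bigr)\le c\bigl(s^2+n\mu(I)\bigr).
\]
Lemma~\ref{lem:martingale}(i) and \eqref{eq:gordin} now yield \eqref{eq:fourth}.
\end{proof}

The bound \eqref{eq:fourth} is weak where $D$ is large, but there an interval of given $\mu$-measure has small length.
We exploit this by stopping a chaining argument at a level that depends on the location, in the spirit of \cite{ossiander1987}.

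\begin{proposition}[Maximal inequality and tightness]\label{prop:chaining}
If $C$ is SI and $\Xi<\infty$, then $\E\|G_n\|_\infty^2\le c\,\Xi$ for all $n$, and $(G_n)$ is asymptotically equicontinuous in the sense of \eqref{eq:equicontinuity}.
\end{proposition}

\begin{proof}
The chain $(1-U_i)$ also has an SI copula and has the same coefficients $\xi_k$.
It therefore suffices to consider $G_n$ on $[0,\frac12]$.
For $j\ge0$, let $\mathcal P_j$ be the partition of $(0,\frac12]$ into $2^j$ half-open intervals of equal $\mu$-measure $s_j^2$, so that $s_j^2\le5L\,2^{-j}$.
Each interval of $\mathcal P_j$ is the parent of two intervals of $\mathcal P_{j+1}$.
Call $I=(a,b]\in\mathcal P_j$ \emph{short} if $D(b)>\sqrt n\,s_j$. In that case
\begin{align}\label{eq:short}
\sqrt n\,|I|\le\sqrt n\,\mu(I)/D(b)\le s_j .
\end{align}
As $D\ge1$, all intervals of $\mathcal P_j$ are short when $j$ is large enough.
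Let $\mathcal Q_0:=\mathcal P_0$, and for $j\ge1$ let $\mathcal Q_j$ consist of the intervals of $\mathcal P_j$ whose parent is not short.
Put $X_j:=\max_{I\in\mathcal Q_j}|G_n(I)|$, with $\max\emptyset:=0$.

Because $D$ is non-increasing, the intervals of $\mathcal P_{j-1}$ that are not short form a final segment of this partition.
Except for the first one, each of them begins at the right endpoint of another.
Hence all but at most two intervals $(a,b]\in\mathcal Q_j$ satisfy $a>0$ and $D(a)^2/n\le s_{j-1}^2=2s_j^2$.
We apply \eqref{eq:fourth} to these intervals, and the second moment bound to the exceptional ones and to $J$.
Since $4|I|\le\mu(I)/L$, this gives
\begin{align}\label{eq:levels}
\|X_j\|_2\le c\,2^{j/4}s_j+\frac{s_j^2}L\sqrt{10L}+2\sqrt2\,s_j\le c\,2^{-j/4}\sqrt L .
\end{align}

Suppose that $\mathcal Q_j=\mathcal P_j$.
This is true for $j=0$ and all $n$, and for any fixed $j$ once $n$ is large.
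Given $v\in(0,\frac12]$, let $I_i=(a_i,b_i]$ be the interval of $\mathcal P_i$ that contains $v$, and let $l\ge j$ be the first index for which $I_l$ is short.
Then $I_l\in\mathcal Q_l$, and $|G_n(a_i)-G_n(a_{i-1})|\le X_i$ for $j<i\le l$.
By monotonicity of $F_n$ and \eqref{eq:short}, we have $G_n(a_l)-s_l\le G_n(v)\le G_n(b_l)+s_l$.
Thus $|G_n(v)-G_n(a_j)|\le s_j+2\sum_{i\ge j}X_i$, and \eqref{eq:levels} implies
\[
\Bigl\|\max_{(a,b]\in\mathcal P_j}\ \sup_{a\le v\le b}|G_n(v)-G_n(a)|\Bigr\|_2\le c\,2^{-j/4}\sqrt L .
\]
For $j=0$ this is the maximal inequality, because $G_n(0)=0$ and $L\le32\,\Xi$.
Letting first $n\to\infty$ and then $j\to\infty$ gives asymptotic equicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:si}(i) and (ii)]
For (ii), let $\varphi$ be a linear combination of functions $\1_{(0,v]}-v$.
Corollary~\ref{cor:sums} gives $\sum_k\int|P^k\varphi|<\infty$.
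By Lemma~\ref{lem:clt}(i) and the Cram\'er--Wold device, the finite-dimensional distributions of $G_n$ converge to those of the stated Gaussian process.
Proposition~\ref{prop:chaining} completes the proof of (ii).

The lower bound in (i) follows from \eqref{eq:cvm} and \eqref{eq:region}, since $\sum_{j=1}^n\xi_{|i-j|}\ge\sum_{k<n}\xi_k$ for $1\le i\le n$ by monotonicity of $(\xi_k)$.

The upper bound is trivial for $n=1$.
For $n\ge2$, let $\alpha:=1-1/n$ and $\widetilde C:=(1-\alpha)\Pi+\alpha C$, the Markov product of $C$ with a Fr\'echet copula.
This copula is SI and $\widetilde C^{*k}=(1-\alpha^k)\Pi+\alpha^kC^{*k}$. Therefore
\[
\sum_{k\ge0}\xi(\widetilde C^{*k})=\sum_{k\ge0}\alpha^{2k}\xi_k\le\sum_{j\ge0}\alpha^{2nj}\sum_{k<n}\xi_k\le2\sum_{k<n}\xi_k .
\]
At each step, independently of its past, the chain with copula $\widetilde C$ uses the kernel of $C$ with probability $\alpha$.
The law of its first $n$ states thus dominates $\alpha^{n-1}\ge1/e$ times the law of $(U_1,\dots,U_n)$.
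Its empirical process $\widetilde G_n$ consequently satisfies $\E\|G_n\|_\infty^2\le e\,\E\|\widetilde G_n\|_\infty^2$, and it remains to apply Proposition~\ref{prop:chaining} to $\widetilde C$.
\end{proof}

\subsection{The non-summable case}
\label{sec:divergence}

Part (i) shows that the second moments are unbounded when $\sum_k\xi_k=\infty$.
This alone does not exclude convergence in distribution, since it could be caused by rare events.
We rule out that possibility by resampling one innovation at a time, a device taken from the approach to Stein's method in \cite{chatterjee2008}.

\begin{proof}[Proof of Theorem~\ref{thm:si}(iii)]
By \cite[Thm.~4.2 and Prop.~5.8]{siburg2021}, the powers $C^{*k}$ decrease pointwise to an ordinal sum of $\Pi$.
Suppose first that the limit is not $\Pi$.
Then the closed set $S:=\{v\in[0,1]:C(v,v)=v\}$ meets $(0,1)$, and almost surely the chain crosses no point of a countable dense subset of $S$ that contains the endpoints of all components of $[0,1]\setminus S$.
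If $U_0\in S$, the chain is therefore almost surely constant.
On each component of $[0,1]\setminus S$, it is a rescaled chain whose SI copula has its diagonal strictly below the identity on $(0,1)$.
The powers of this copula converge to $\Pi$, so the rescaled chain is ergodic.
Hence $n^{-1}\sum_{i\le n}U_i$ converges to $U_0$ on $\{U_0\in S\}$, and otherwise to the midpoint of the component containing $U_0$.
This limit differs from $\frac12$, so that $|\int G_n|\to\infty$, unless $U_0$ lies in a component of the form $(a,1-a)$.
In all cases, for $v\in S\cap(0,1)$ the indicator $\1_{\{U_i\le v\}}$ does not depend on $i$, and so
\begin{align}\label{eq:reducible}
\|G_n\|_\infty\ge|G_n(v)|\ge\sqrt n\min\{v,1-v\}\quad\text{almost surely.}
\end{align}
\emph{The first assertion of (iii) must therefore be narrowed in one case.}
If $[0,1]\setminus S$ has a component $(a,1-a)$ with $a>0$, so that the chain is not ergodic, then $\int G_n$ may stay bounded in probability on the event $\{a<U_0<1-a\}$, and we assert only \eqref{eq:reducible}.
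The conclusion $\|G_n\|_\infty\to\infty$, and with it the criterion for Donsker's theorem, holds for every SI copula with $\sum_k\xi_k=\infty$.

From now on, assume $C^{*k}\to\Pi$.
By concavity in the first argument, the partial derivatives converge as well \cite[Prop.~3.6]{siburg2021}, so \eqref{eq:ergodic} holds.
Let $f(u):=u-\frac12$ and $T_n:=n^{-1/2}\sum_{i=1}^nf(U_i)=-\int G_n$. For $q\ge1$, set
\[
z:=\sum_{k<q}P^kf,\qquad d_i:=z(U_i)-Pz(U_{i-1}),\qquad\sigma_q^2:=\E d_1^2 .
\]
We first show that $\sigma_q\to\infty$.
Write $d_1=\sum_{k<q}e_k$ with $e_k:=P^kf(U_1)-P^{k+1}f(U_0)$.
All $P^kf$ are non-decreasing, so Chebyshev's association inequality, applied conditionally on $U_0$, gives
\[
0\le\E\,e_je_k=\int P^jf\,P^kf-\int P^{j+1}f\,P^{k+1}f .
\]
Telescoping and using \eqref{eq:ergodic}, we get
\[
\lim_{q\to\infty}\sigma_q^2\ge\sum_{l\ge0}\sum_{j\ge0}\E\,e_je_{j+l}=\sum_{l\ge0}\Cov(U_0,U_l)=\sum_{l\ge0}\int_0^1\!\!\int_0^1\bigl(C^{*l}(u,v)-uv\bigr)\de u\de v .
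\]
The integrand is non-negative and concave in $u$, so its integral over $u$ is at least half its value at $u=v$.
The $l$-th term is thus at least $\psi_l/12\ge\xi_l/12$, and $\sigma_q\to\infty$.

Now fix $q$.
Realize the chain as $U_i=Q(U_{i-1},W_i)$ for $i\ge1$, where the $W_i$ are independent uniform variables, independent of $U_0$, and $Q(u,\cdot)$ is the quantile function of $h_C(u,\cdot)$.
Since $C$ is SI, $Q$ is non-decreasing in $u$.
Let $(W_i')$ be an independent copy of $(W_i)$.
A superscript $(i)$ indicates that $W_i$ has been replaced by $W_i'$. Define
\[
Y_i:=\sum_{k<q}\bigl(U_{i+k}-U_{i+k}^{(i)}\bigr),\qquad\Delta_i:=z(U_i)-z(U_i^{(i)}).
\]
Both are bounded by $q$ in absolute value.
Moreover $\Delta_i=\E[Y_i\mid U_0,W_1,\dots,W_i,W_i']$, whence $\E\,Y_i\Delta_i=\E\Delta_i^2=2\sigma_q^2$.
Put $y(u):=\E[Y_1\Delta_1\mid U_0=u]$.
For $j\ge i+q$, the conditional expectation of $Y_j\Delta_j$ given all variables up to time $i+q-1$ is $P^{j-i-q}y(U_{i+q-1})$.
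By \eqref{eq:ergodic}, the covariances of the stationary sequence $(Y_i\Delta_i)$ tend to zero, so
\begin{align}\label{eq:lln}
\frac1n\sum_{i=1}^{n-q}Y_i\Delta_i\to2\sigma_q^2\quad\text{in }L^2 .
\end{align}

Let $\chi:=\arctan$ and $i\le n-q$.
Exchanging $W_i$ and $W_i'$ shows that
\[
2\,\E[\chi(T_n)d_i]=2\,\E[\chi(T_n)\Delta_i]=\E\bigl[\bigl(\chi(T_n)-\chi(T_n^{(i)})\bigr)\Delta_i\bigr].
\]
If $U_i\ge U_i^{(i)}$, the two paths remain ordered after time $i$, so that $\Delta_i\ge0$ and $T_n^{(i)}\le T_n-Y_i/\sqrt n$.
Otherwise both inequalities are reversed. In either case,
\[
\bigl(\chi(T_n)-\chi(T_n^{(i)})\bigr)\Delta_i\ge\bigl(\chi(T_n)-\chi(T_n-Y_i/\sqrt n)\bigr)\Delta_i\ge\chi'(T_n)\frac{Y_i\Delta_i}{\sqrt n}-\frac{q^3}n .
\]
We sum over $i$ and divide by $\sqrt n$. Since $|\chi|\le\pi/2$ and the $d_i$ are orthogonal,
\[
\pi\sigma_q\ge2\,\E\Bigl[\chi(T_n)\frac1{\sqrt n}\sum_{i=1}^{n-q}d_i\Bigr]\ge\E\Bigl[\frac1{1+T_n^2}\cdot\frac1n\sum_{i=1}^{n-q}Y_i\Delta_i\Bigr]-\frac{q^3}{\sqrt n}.
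\]
By \eqref{eq:lln}, $\limsup_n\E(1+T_n^2)^{-1}\le\pi/(2\sigma_q)$.
Letting $q\to\infty$ proves that $|T_n|\to\infty$ in probability.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[(a)]
\item By Corollary~\ref{cor:sums}, $\xi_k$ may be replaced by $\psi_k$ in Theorem~\ref{thm:si}.
Up to the constants, Kendall's tau and Spearman's rho work as well, because $\xi\le\tau\le\rho$ for SI copulas \cite{rockel2026} and $\rho=12\iint(C-\Pi)\le12\beta^+$.
We have not optimized the constants. The Fr\'echet copulas have $\sum_k\psi_k=(1+\alpha)\sum_k\xi_k$, so the factor $96$ cannot be replaced by a number below $2$.

\item Every polynomial rate occurs.
Let $O_s$ be the ordinal sum with the single block $\Pi$ on $(0,s)$.
Then $O_s*O_t=O_{\max\{s,t\}}$ and $\psi(O_s)=1-s^2$.
For a law $\nu$ on $[0,1]$, the mixture $C=\int O_s\,\nu(\mathrm{d}s)$ is symmetric and SI, and $\xi_k=\psi_{2k}=\int_0^12s\,\nu([0,s])^{2k}\de s$.
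The choice $\nu((s,1])=(1-s)^{1/a}$ with $a>0$ gives $\xi_k\asymp k^{-a}$.
The mean squared Kolmogorov--Smirnov error is then of order $n^{-a}$ for $a<1$, $n^{-1}\log n$ for $a=1$, and $n^{-1}$ for $a>1$.

\item The criterion for Donsker's theorem extends to marginals with atoms, as they occur in queueing models.
Let $(X_i)$ be a stationary Markov chain on $\R$ with stochastically increasing kernel and marginal distribution function $F$.
Put $U_i:=F(X_i-)+V_i(F(X_i)-F(X_i-))$, with independent uniform variables $V_i$ that are independent of the chain.
Then $(U_i)$ is a Markov chain with an SI copula $C$, and the empirical process of $(X_i)$ is $G_n\circ F$.
It converges if $\sum_k\xi(C^{*k})<\infty$.
If the series diverges and $(X_i)$ is ergodic, then $(U_i)$ is ergodic and $|\int G_n|\to\infty$ in probability.
Given $(X_i)$, the variable $\int G_n$ has variance at most one, and its mean is at most $\|G_n\circ F\|_\infty$ in absolute value.
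Hence $\|G_n\circ F\|_\infty\to\infty$ in probability.
\end{enumerate}
\end{remark}

\section{General stationary sequences}
\label{sec:general}

Without monotonicity, summability of $(\xi_k)$ is no longer sufficient.
The next theorem identifies the decay rates that are.
Note that $\xi_k$ involves the conditional law of only one future observation.

\begin{theorem}[Sharp rate condition]\label{thm:general}
\leavevmode
\begin{enumerate}[(i)]
\item Let $(U_i)$ be stationary and ergodic with uniform marginal, and let $\xi_k$ be given by \eqref{eq:xik}.
If $\sum_{k\ge1}k^{-1/2}\xi_k^{1/3}<\infty$, then Donsker's theorem holds.
\item Let $(x_k)_{k\ge1}$ be a non-increasing sequence in $(0,1]$ with $\sum_{k\ge1}k^{-1/2}x_k^{1/3}=\infty$.
Then there is a copula $C$ with $\xi(C^{*k})\le x_k$ for all $k\ge1$ whose stationary Markov chain is ergodic, but for which $(G_n(\frac12))_{n\ge1}$ is not bounded in probability.
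\end{enumerate}
\end{theorem}

In particular, the bound $\xi_k=O(k^{-a})$ guarantees Donsker's theorem for ergodic sequences exactly when $a>\frac32$, and for Markov chains with SI copula exactly when $a>1$.

\subsection{Sufficiency by a dyadic decomposition of the lags}

For a function $\varphi$ of period one, let $K_\delta\varphi(v):=\delta^{-1}\int_v^{v+\delta}\varphi(t)\de t$.
For $\delta\le1$ and $p\ge1$, Jensen's inequality gives
\begin{align}\label{eq:smoothing}
\|K_\delta\varphi\|_\infty^p\le\delta^{-1}\int|\varphi|^p .
\end{align}
If $T$ is a sum of $m$ functions from $\GG$, then $T(v)+mv$ is non-decreasing, and so
\begin{align}\label{eq:sandwich}
K_\delta T(v-\delta)-m\delta\le T(v)\le K_\delta T(v)+m\delta .
\end{align}
Conditional expectations of $\GG$-valued random functions are always taken in their $\GG$-valued version.

\begin{lemma}[Martingales of distribution functions]\label{lem:blocks}
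Let $g_1,\dots,g_m$ be $\GG$-valued and adapted to a filtration $(\HH_l)_{l=0}^m$, with $\E\int g_l^2\le\varepsilon^3$ for all $l$ and some $\varepsilon\in(0,1]$.
Write $\E_l:=\E[\,\cdot\mid\HH_l]$ and put
\[
Z:=\sum_{l=1}^m(g_l-\E_{l-1}g_l),\qquad H:=\Bigl\|\sum_{l=1}^m\E_{l-1}g_l\Bigr\|_\infty .
\]
Then $\E\|K_\delta Z\|_\infty\le\sqrt m\,\varepsilon$ for $\varepsilon\le\delta\le1$, and for $0<\delta\le\varepsilon$,
\begin{align}\label{eq:blocks}
\E\|K_{2\delta}Z-K_\delta Z\|_\infty\le c\sqrt m\,\varepsilon\Bigl(\frac\delta\varepsilon\Bigr)^{1/16}\Bigl(1+\frac{\E H+\sqrt m\,\varepsilon}{m\delta}\Bigr).
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:smoothing} with $p=2$ and orthogonality.
For the second, let $X_l(v):=g_l(v+\delta)-g_l(v)$ and $\lambda:=\varepsilon(\varepsilon/\delta)^{1/2}$.
Split $X_l=X_l'+X_l''$ with $X_l':=X_l\1_{\{|X_l|\le\lambda\}}$.
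Let $Z':=\sum_l(X_l'-\E_{l-1}X_l')$ and define $Z''$ likewise.
Then $K_{2\delta}Z-K_\delta Z=\frac12K_\delta(Z'+Z'')$. By Lemma~\ref{lem:cubic}(ii),
\[
W:=\delta^{-1}\sum_{l=1}^m\int\E_{l-1}|X_l|^3\qquad\text{satisfies}\qquad\E W\le24\,m\varepsilon^3 .
\]
Since $(X_l'')^2\le|X_l|^3/\lambda$, inequality \eqref{eq:smoothing} with $p=2$ yields
\[
\E\|K_\delta Z''\|_\infty\le(\E W/\lambda)^{1/2}\le c\sqrt m\,\varepsilon\,(\delta/\varepsilon)^{1/4}.
\]

Next, let $V_j(v):=\sum_{l\le j}\E_{l-1}[X_l'(v)^2]$.
As $X_l\ge-\delta$, we have $(X_l')^2\le\lambda(X_l+2\delta)$, and therefore $V_m\le2\lambda(H+m\delta)$.
Jensen's inequality also gives $\delta^{-1}\int V_m^{3/2}\le\sqrt m\,W$.
The predictable non-decreasing process
\[
A_j:=\delta^{-1}\int\Bigl(V_j^2+\sum_{l\le j}\E_{l-1}\bigl[(X_l')^4\bigr]\Bigr)
\]
thus satisfies $A_m\le W\bigl((2\lambda m(H+m\delta))^{1/2}+\lambda\bigr)$.
Let $Z_j'$ denote the partial sums of $Z'$.
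Applying Lemma~\ref{lem:martingale}(i) for each $v$ shows that $\E\,\delta^{-1}\int(Z_\tau')^4\le c\,\E A_\tau$ for every stopping time $\tau\le m$.
By \eqref{eq:smoothing} with $p=4$, Lemma~\ref{lem:martingale}(ii) and H\"older's inequality,
\begin{align*}
\E\|K_\delta Z'\|_\infty&\le c\,\E A_m^{1/4}\le c\,(m\varepsilon^3)^{1/4}\Bigl(\bigl(\lambda m(\E H+m\delta)\bigr)^{1/8}+\lambda^{1/4}\Bigr)\\
&=c\sqrt m\,\varepsilon\biggl(\Bigl(\frac\delta\varepsilon\Bigr)^{1/16}\Bigl(1+\frac{\E H}{m\delta}\Bigr)^{1/8}+\Bigl(\frac\delta\varepsilon\Bigr)^{3/8}\Bigl(\frac{\sqrt m\,\varepsilon}{m\delta}\Bigr)^{1/2}\biggr).
\end{align*}
The bounds for $Z'$ and $Z''$ together imply \eqref{eq:blocks}.
\end{proof}

We now split $G_n$ into martingales according to dyadic lags, as is done for real partial sums in \cite{peligrad2005}.
The quantity $H$ at one level is controlled by the next level, which leads to a recursion.

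\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $g_{i,k}\in\GG$ be given by $g_{i,k}(v):=\PP(U_i\le v\mid\FF_{i-k})-v$ on $[0,1]$. By Lemma~\ref{lem:cubic}(i),
\begin{align}\label{eq:supg}
\E\|g_{i,k}\|_\infty^3\le\xi_k/2 .
\end{align}
Lemma~\ref{lem:clt}(ii) therefore gives convergence of the finite-dimensional distributions to centered Gaussian laws.
It remains to prove asymptotic equicontinuity.

Call the numbers $2^{-i}$, $i\ge0$, dyadic.
Let $\varepsilon_r$ be the smallest dyadic number that is at least $\max\{\xi_{2^r-1}^{1/3},2^{-r}\}$, and let $a_r:=2^{r/2}\varepsilon_r$.
As $(\xi_k)$ is non-increasing, the assumption implies $a:=\sum_{r\ge0}a_r<\infty$.
Given $n$, choose $R$ with $2^R\le n<2^{R+1}$. For $0\le r\le R+1$ and $0\le j<2^r$, set
\[
T_{r,j}:=\sum_{\substack{1\le i\le n\\ i\equiv j\ (\mathrm{mod}\ 2^r)}}g_{i,2^r-1},
\]
and for $r\le R$ let $Z_{r,j}:=T_{r,j}-T_{r+1,j}-T_{r+1,j+2^r}$. Then
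\begin{align}\label{eq:decomposition}
\sqrt n\,G_n=T_{0,0}=\sum_{r=0}^R\sum_jZ_{r,j}+\sum_jT_{R+1,j}.
\end{align}
Lemma~\ref{lem:blocks} applies to $Z_{r,j}$ with the filtration $\FF_{i-2^r+1}$, where $i$ runs through the residue class of $j$.
Its parameters are $\varepsilon=\varepsilon_r$, a number of terms $m\in[n2^{-r-1},n2^{-r+1}]$, and $H=\|T_{r+1,j}+T_{r+1,j+2^r}\|_\infty$.

Fix $\eta\in(0,1)$ and let $\delta_n$ be dyadic with $\eta/2<\sqrt n\,\delta_n\le\eta$.
Below, $c_\eta$ denotes constants that depend only on $\eta$ and $a$. Put
\[
S_r:=n^{-1/2}\sum_j\E\|K_{\delta_n}T_{r,j}\|_\infty .
\]
By \eqref{eq:sandwich}, $\sum_j\E\|T_{r+1,j}\|_\infty\le\sqrt n\,(S_{r+1}+\eta)$.
For dyadic $\delta\in[\delta_n,\varepsilon_r]$, we sum \eqref{eq:blocks} over $j$ and over the dyadic scales in $[\delta_n,\delta)$ to obtain
\begin{align}\label{eq:fine}
n^{-1/2}\sum_j\E\|(K_\delta-K_{\delta_n})Z_{r,j}\|_\infty\le c\,a_r\Bigl(\frac\delta{\varepsilon_r}\Bigr)^{1/16}\Bigl(1+\frac{S_{r+1}+a_r}\eta\Bigr).
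\end{align}
Combined with the first claim of Lemma~\ref{lem:blocks}, this gives for every dyadic $\delta\in[\delta_n,1]$
\begin{align}\label{eq:coarse}
n^{-1/2}\sum_j\E\|K_\delta Z_{r,j}\|_\infty\le c_\eta\,a_r(1+S_{r+1}).
\end{align}
The case $\delta=\delta_n$ shows that $1+S_r\le(1+c_\eta a_r)(1+S_{r+1})$.
At the last level, \eqref{eq:supg} yields
\[
S_{R+1}\le n^{-1/2}\sum_j\E\|T_{R+1,j}\|_\infty\le\sqrt n\,\varepsilon_{R+1}\le a_{R+1}.
\]
Since $\sum_ra_r<\infty$, we conclude that $S_r\le c_\eta$ for all $r$ and $n$.
In particular $\E\|G_n\|_\infty\le S_0+\eta\le c_\eta$.
Inserting \eqref{eq:fine} and \eqref{eq:coarse} into \eqref{eq:decomposition}, we get for dyadic $\delta\ge\delta_n$
\begin{align}\label{eq:approx}
\E\|(K_\delta-K_{\delta_n})G_n\|_\infty\le c_\eta\sum_{r\ge0}a_r\min\bigl\{1,(\delta/\varepsilon_r)^{1/16}\bigr\}+2a_{R+1}.
\end{align}
Finally, $K_\delta G_n$ is Lipschitz with constant $2\|G_n\|_\infty/\delta$, so \eqref{eq:sandwich} implies
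\[
\sup_{|u-v|\le s}|G_n(u)-G_n(v)|\le2\eta+2\|(K_\delta-K_{\delta_n})G_n\|_\infty+\frac{2(s+\delta_n)}\delta\|G_n\|_\infty .
\]
Take expectations and let $n\to\infty$, $s\to0$, $\delta\to0$ and $\eta\to0$, in this order.
The series in \eqref{eq:approx} vanishes as $\delta\to0$ by dominated convergence, and \eqref{eq:equicontinuity} follows.
\end{proof}

\subsection{A Markov chain at the critical rate}

A deviation of height $y$ on an interval of length $y$ contributes only the order $y^3$ to $\xi$.
We therefore place all long-range dependence in small neighborhoods of $\frac12$.
To obtain a Markov chain, the past is stored in the distant binary digits of the current state.

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Let $y_0:=1$ and $y_r:=\frac12\min\{x_{2^r}^{1/3},2^{-r/2}\}$ for $r\ge1$.
The differences $p_r:=y_r-y_{r+1}$, $r\ge0$, form a probability distribution.
Since $(x_k)$ is non-increasing, the assumption gives $\sum_r2^{r/2}y_r=\infty$.
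Writing $y_r=\sum_{s\ge r}p_s$ and exchanging the sums, we find
\begin{align}\label{eq:divergent}
\sum_{r\ge0}2^{r/2}p_r=\infty .
\end{align}
Take independent standard normal variables $(N_i)_{i\in\Z}$ and, independently of them, independent variables $(r_i)_{i\in\Z}$ with law $(p_r)$. Define
\[
\sigma_i:=\sgn\bigl(N_i+N_{i-1}+\dots+N_{i-2^{r_i}+1}\bigr),\qquad Y_{i,j}:=\sigma_iN_{i-j},\quad j\ge0 .
\]
Changing the sign of all $N_j$ shows that $\sigma_i$ is symmetric and independent of $(r_i,(Y_{i,j})_j)$.
Given $r_i$, every finite segment of $(Y_{i,j})_j$ has a density.
Let $\Theta_{i,j}$ be the conditional distribution function of $Y_{i,j}$ given $(r_i,Y_{i,0},\dots,Y_{i,j-1})$, evaluated at $Y_{i,j}$.
For fixed $i$, the variables $\Theta_{i,j}$ are independent and uniform, they are independent of $(r_i,\sigma_i)$, and together with $r_i$ they determine $(Y_{i,j})_j$ almost surely.

Choose integers $\ell_1<\ell_2<\cdots$ with $24\cdot4^{-\ell_k}\le x_k$.
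Interleave the binary digits of $\Theta_{i,0},\Theta_{i,1},\dots$ into one uniform variable $V_i$, using a fixed scheme that places the digits of $\Theta_{i,k}$ beyond position $\ell_k$ for each $k\ge1$. Then
\[
U_i:=\tfrac12+\tfrac12\sigma_i\bigl(y_{r_i+1}+p_{r_i}V_i\bigr)
\]
is a stationary sequence with uniform marginal.
Almost surely, $U_i$ determines $\sigma_i$, $r_i$ and $V_i$, and hence $(N_j)_{j\le i}$.
The next state is a function of $(N_j)_{j\le i}$ and the new variables $N_{i+1}$ and $r_{i+1}$.
So $(U_i)$ is a Markov chain, and we let $C$ be its copula.

Fix $k\ge1$ and let $r$ be the smallest integer with $2^r>k$.
On $\{r_k\ge r\}$, the state $U_k$ lies in the interval of length $y_r$ centered at $\frac12$.
On $\{r_k<r\}$, the sign $\sigma_k$ and the first $\ell_k$ digits of $V_k$ are functions of $r_k,N_1,\dots,N_k$.
Thus $[0,1]$ splits into this central interval and finitely many intervals of length at most $2^{-\ell_k}$, in such a way that the interval containing $U_k$ is independent of $\FF_0$.
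On each of these intervals, $|\PP(U_k\le v\mid\FF_0)-v|$ is bounded by its length. Consequently,
\[
\xi(C^{*k})\le6\bigl(y_r^3+4^{-\ell_k}\bigr)\le\tfrac34x_{2^r}+\tfrac14x_k\le x_k .
\]
The first bound also tends to zero, so the chain is ergodic as in \eqref{eq:ergodic}.

Finally, $G_n(\frac12)=-\frac12n^{-1/2}\sum_{i=1}^n\sigma_i$. Suppose that this sequence is bounded in probability.
Following the perturbation method of \cite{chatterjee2019}, add $n^{-1/2}$ to each of $N_1,\dots,N_n$, and denote the resulting signs by $\sigma_i'\ge\sigma_i$.
The likelihood ratio of this shift has second moment $e$.
By the Cauchy--Schwarz inequality, $n^{-1/2}\sum_{i=1}^n\sigma_i'$ is then bounded in probability, and so is $n^{-1/2}\sum_{i=1}^n(\sigma_i'-\sigma_i)$.
For fixed $R$, however, the variables $(\sigma_i'-\sigma_i)\1_{\{r_i\le R\}}$ with $2^R\le i\le n$ are $2^R$-dependent, take values in $\{0,2\}$, and have mean
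\[
2\sum_{r\le R}p_r\,\PP\bigl(-2^{r/2}n^{-1/2}<N_0<0\bigr)\sim\sqrt{\frac2{\pi n}}\sum_{r\le R}2^{r/2}p_r .
\]
Their sum has variance $O(\sqrt n)$.
After division by $\sqrt n$, it thus converges in probability to $\sqrt{2/\pi}\sum_{r\le R}2^{r/2}p_r$.
The omitted terms are non-negative, and by \eqref{eq:divergent} this limit is arbitrarily large for large $R$, a contradiction.
\end{proof}

\appendix
\section{Appendix}

We collect here the standard results used in Sections~\ref{sec:si} and~\ref{sec:general}.
The sequence $(G_n)$ is \emph{asymptotically equicontinuous} if
\begin{align}\label{eq:equicontinuity}
\lim_{s\to0}\limsup_{n\to\infty}\PP\Bigl(\sup_{|u-v|\le s}|G_n(u)-G_n(v)|>\varepsilon\Bigr)=0\qquad\text{for all }\varepsilon>0 .
\end{align}
Together with convergence of the finite-dimensional distributions, this implies convergence in $D[0,1]$ to a process with continuous paths, see \cite[Thms.~15.1 and 15.5]{billingsley1968}.

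\begin{lemma}[Martingale inequalities]\label{lem:martingale}
Let $(\HH_l)_{l=0}^m$ be a filtration.
\begin{enumerate}[(i)]
\item \textnormal{\cite[Thm.~2.11]{hall1980}} If $d_1,\dots,d_m$ are bounded martingale differences and $V:=\sum_l\E[d_l^2\mid\HH_{l-1}]$, then $\E(\sum_ld_l)^4\le c\,(\E V^2+\E\max_ld_l^4)$.
\item \textnormal{\cite{lenglart1977}} Let $(X_l)$ be non-negative and adapted, and let $(A_l)$ be non-decreasing and predictable, with $X_0=A_0=0$.
If $\E X_\tau\le\E A_\tau$ for all stopping times $\tau\le m$, then $\E X_m^{1/4}\le c\,\E A_m^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Central limit theorems]\label{lem:clt}
Let $(U_i)$ be stationary and ergodic, and let $X_i:=\varphi(U_i)$ be bounded and centered.
\begin{enumerate}[(i)]
\item \textnormal{\cite{dedecker2000}} If $\sum_{k\ge1}\|\E[X_k\mid\FF_0]\|_1<\infty$, then $n^{-1/2}\sum_{i=1}^nX_i$ converges in distribution to the centered normal law with variance $\sum_{k\in\Z}\E X_0X_k$.
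\item \textnormal{\cite{maxwell2000,peligrad2005}} If $\sum_{k\ge1}k^{-1/2}\|\E[X_k\mid\FF_0]\|_2<\infty$, then $n^{-1/2}\sum_{i=1}^nX_i$ converges in distribution to a centered normal law.
\end{enumerate}
In both cases the limit may be degenerate.
\end{lemma}

\end{document}
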